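\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}

\title{On recovery of sequences with braided spectrum degeneracy\\ from subsequences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short self-contained proof of Dokuchaev's theorem on recovery of square-summable sequences from their $m$-periodic subsequences (arXiv:1803.07073). The sequences are interlaced from $2m-1$ branches. The Z-transforms of the branches vanish at known distinct points of the unit circle, in a weighted mean square sense, at the rate $\exp(-c/\mathrm{dist}^{q})$ with $q>1$. Under a fixed bound on the weighted norms, every finite segment can be recovered linearly and uniformly to any accuracy, also under sufficiently small noise. If the bound is left free, these sequences are dense in $\ell_2$. The analysis behind the recovery is reduced to one pointwise inequality for the exponential of the Fej\'er kernel.
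\end{abstract}

\section{Introduction}

The paper revisits the recovery of a sequence $x\in\ell_2$ from its terms $x(mk)$, $k\in\ZZ$, and simplifies the proof of the main theorems of Dokuchaev \cite{D18}. These concern sequences with a ``braided'' spectrum degeneracy of order $q>1$ at known frequencies. For fixed parameters, finite segments of such sequences are uniformly and robustly recoverable, and the union of these classes is dense in $\ell_2$.

Results of this type were obtained in \cite{D16} for periodic spectrum gaps, and in \cite{D18x} for periodically located points of degeneracy. Non-periodic sets of observations were treated later in \cite{D19}. The difficulty in \cite{D18} lies in two prediction lemmas, which are quoted from \cite{D18x} and rest in turn on \cite{D12}. The predictor there is built from the function $1-\exp(-\gamma/(z+\alpha))$, whose singularity approaches the unit circle at a speed tied to $\gamma$. Its error is estimated separately on two moving arcs, on one of them by dominated convergence. The kernel has infinite support, so truncation of the data needs a further argument.

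The required predictability also follows from Szeg\H{o}'s theorem, but that theorem contains the whole difficulty. A constructive version for general weights, with rates, is given in \cite[Section 4]{BKS}; it uses Taylor polynomials of outer functions and estimates of Poisson integrals.

The proof below uses none of these results. We choose as the exponent a polynomial whose real part is a multiple of $F_K-1$, where $F_K$ is the Fej\'er kernel. The binomial formula then bounds the error on the whole circle at once, and Parseval's identity finishes the argument. The kernels have finite support, which makes robustness immediate.

Several ingredients are borrowed. Exponentiating a polynomial without constant term is a classical device in proofs of Szeg\H{o}'s theorem; see \cite{HL} and \cite[Chapter 4]{H}. The form $1-\exp(\cdot)$ of the predictor is from \cite{D12}, and the use of its $n$th power for $n$ steps is from \cite{D16,D18x}. The density argument is a condensed form of the proof of \cite[Theorem 2]{D16}. Our contribution is the choice of the exponent and the short proof that it permits.

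\subsubsection*{Definitions and notation}

Let $\T$ be the unit circle, let $\ell_2$ be the space of square-summable complex sequences on $\ZZ$, and let $\Ind$ denote an indicator function. The Z-transform $Y=\Z y$ of $y\in\ell_2$ is the element $Y(e^{i\omega})=\sum_{k}y(k)e^{-i\omega k}$ of $L_2(\T)$. The map $\Z$ is a bijection of $\ell_2$ onto $L_2(\T)$, and Parseval's identity reads
\[
\|y\|_{\ell_2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|Y(e^{i\omega})|^2d\omega .
\]

A number $L>1$ and an integer $m\ge1$ are fixed throughout. For $\beta\in(-\pi,\pi]$ and $q,c,r>0$, put
\[
\varrho(\omega,\beta,q,c)=\max\Big(1,\ \frac1L\exp\frac{c}{|e^{i\omega}-e^{i\beta}|^q}\Big),
\]
with the value $+\infty$ at $\omega=\beta$, and
\[
\X_\beta(q,c,r)=\Big\{y\in\ell_2:\ \int_{-\pi}^{\pi}|Y(e^{i\omega})|^2\varrho(\omega,\beta,q,c)^2d\omega\le r\Big\}.
\]
These are the weights and classes of \cite{D18}.

\section{Preliminary result: prediction from finitely many terms}

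One lemma replaces both prediction lemmas of \cite{D18}. It gives prediction $n$ steps forward for $\sigma=1$, and $n$ steps backward for $\sigma=-1$.

\begin{lemma}\label{pred}
Let $q>1$ and $c,r,\e>0$, and let $n\ge1$ be an integer. There exist an integer $J\ge n$ and real numbers $a_n,\dots,a_J$ such that
\begin{equation}\label{eq:pred}
\sum_{k\in\ZZ}\Big|y(k)-\sum_{j=n}^{J}a_je^{i\sigma\beta j}\,y(k-\sigma j)\Big|^2\le\e^2
\end{equation}
for all $\beta\in(-\pi,\pi]$, $\sigma\in\{1,-1\}$ and $y\in\X_\beta(q,c,r)$.
\end{lemma}

\section{The main results: recovery from a periodic subsequence}

\begin{definition}\label{defR}
A class $\X\subset\ell_2$ is uniformly recoverable from observations on $\TT\subset\ZZ$ if the following holds for every integer $M\ge0$ and every $\e>0$. For each integer $t$ with $|t|\le M$, there are a finitely supported $h_t:\ZZ\to\mathbb{R}$ and a sequence $\psi_t:\ZZ\to\T$ with $\psi_t(t)=1$ such that
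\begin{equation}\label{eq:est}
\widehat x(t)=\psi_t(t)\sum_{u\in\TT}h_t(t-u)\psi_t(u)x(u)
\end{equation}
satisfies $|x(t)-\widehat x(t)|\le\e$ for all $x\in\X$.
\end{definition}

This implies recoverability in the sense of \cite{D18}. There, $h_t$ may be any sum of a causal and an anticausal real kernel with bounded transfer functions, and $|\psi_t|$ need only be bounded above and away from zero.

Every integer $t$ can be written in exactly one way as
\[
t=mk-d,\qquad k,d\in\ZZ,\quad |d|<m,\quad\text{with } d=0 \text{ or } dk>0.
\]
Indeed, $k$ is $t/m$ rounded away from zero. We denote these integers by $k(t)$ and $d(t)$. Let $\B$ be the set of all families $\bar\beta=\{\beta_d\}_{|d|<m}$ of distinct points of $(-\pi,\pi]$.

\begin{definition}\label{defP}
For $\bar\beta\in\B$ and $q,c,r>0$, the class $\PP_{m,\bar\beta}(q,c,r)$ consists of all $x\in\ell_2$ for which there are branches $y_d\in\X_{\beta_d}(q,c,r)$, $|d|<m$, such that
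\begin{align}
y_d(k)&=y_0(k)\quad\text{whenever } dk\le0,\label{eq:glue}\\
x(t)&=y_{d(t)}(k(t))\quad\text{for all } t\in\ZZ.\label{eq:braid}
\end{align}
We write $\PP_{m,\bar\beta}$ for the union of these classes over $q>1$, $c>0$ and $r>0$.
\end{definition}

This is the $m$-braided spectrum degeneracy of \cite{D18}. There, \eqref{eq:braid} is written as a sum over $d$ with indicators that select the term $d=d(t)$. Note that $x(mk)=y_0(k)$ for all $k$.

\begin{theorem}\label{rec}
Let $\bar\beta\in\B$, $q>1$, $c,r>0$ and $s\ge0$. Then $\PP_{m,\bar\beta}(q,c,r)$ is uniformly recoverable from observations on $\{u\in m\ZZ:\ |u|>s\}$.
\end{theorem}

\begin{corollary}\label{uniq}
Let $\bar\beta\in\B$ and $s\ge0$. Two sequences in $\PP_{m,\bar\beta}$ that agree on $\{u\in m\ZZ:\ |u|>s\}$ are equal.
\end{corollary}

\begin{theorem}\label{dense}
Let $\bar\beta\in\B$, $q>1$ and $c>0$. Then $\bigcup_{r>0}\PP_{m,\bar\beta}(q,c,r)$ is dense in $\ell_2$, and hence so is $\PP_{m,\bar\beta}$.
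\end{theorem}

Theorems \ref{rec} and \ref{dense}, with Theorem \ref{rob} below, contain the three main theorems of \cite{D18} in full. The uniqueness corollary is worded in \cite{D18} for the union of the classes over all $\bar\beta$. It has to be read with $\bar\beta$ known, as above; see Remark \ref{rembeta}.

\subsubsection*{Robustness to noise and truncation}

\begin{theorem}\label{rob}
Let $\bar\beta\in\B$, $q>1$ and $c,r,\e>0$, and let $M\ge0$ be an integer. There exist $\rho>0$, $N_0>0$, and $h_t,\psi_t$ as in Definition \ref{defR}, with the following property. Suppose that $N\ge N_0$ and $x=\widetilde x+\xi$, where $\widetilde x\in\PP_{m,\bar\beta}(q,c,r)$ and $\sup_u|\xi(u)|\le\rho$. Then the estimate \eqref{eq:est} with $\TT=\{u\in m\ZZ:\ M<|u|\le N\}$ satisfies
\[
\max_{|t|\le M}|x(t)-\widehat x(t)|\le\e .
\]
In particular, this holds for every noise with $\|\xi\|_{\ell_2}\le\rho$.
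\end{theorem}

\section{Proofs}

\subsubsection*{Predicting kernels of Fej\'er type}

For integers $n,K\ge1$ and for $\gamma>0$, let
\[
Q_K(z)=2\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)z^j,\qquad f(z)=\big(1-e^{\gamma Q_K(z)}\big)^n .
\]
The function $f$ is entire. Since $Q_K$ has real coefficients and $Q_K(0)=0$, we have $f(z)=\sum_{j\ge n}a_jz^j$ with real $a_j$.

For $z\in\T$, put $S=|1+z+\dots+z^{K-1}|$. Expanding the square shows that the Fej\'er kernel $F_K(z)=S^2/K\ge0$ equals $1+\operatorname{Re}Q_K(z)$. Hence $|e^{\gamma Q_K}|=e^{\gamma(F_K-1)}$ on $\T$, and the binomial formula gives
\begin{equation}\label{eq:key}
|1-f(z)|\le\sum_{l=1}^n\binom nl e^{-l\gamma}e^{l\gamma F_K(z)}\le 2^ne^{-\gamma}\,e^{n\gamma F_K(z)},\qquad z\in\T.
\end{equation}

\medskip
{\em Proof of Lemma \ref{pred}.}
Let $\nu=\min(q,2)>1$. On $\T$ we have $|1-z|\le2$, $|1-z|S=|1-z^K|\le2$ and $S\le K$. Therefore
\[
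|1-z|^qF_K(z)=K^{-1}|1-z|^{q-\nu}\big(|1-z|S\big)^{\nu}S^{2-\nu}\le2^qK^{1-\nu}.
\]
Put $\eta=\e\sqrt{2\pi/r}$. Choose first $\gamma>0$ with $2^ne^{-\gamma}\le\eta/(2L)$, and then $K$ with $n\gamma2^qK^{1-\nu}\le c$. By \eqref{eq:key},
\begin{equation}\label{eq:weight}
|1-f(z)|\le\frac{\eta}{2L}\exp\frac{c}{|1-z|^q},\qquad z\in\T\setminus\{1\}.
\end{equation}
Take a Taylor polynomial $p(z)=\sum_{j=n}^Ja_jz^j$ of $f$ with $|f-p|\le\eta/2$ on $\T$. Since $\varrho\ge1$ and $|1-e^{i\sigma(\beta-\omega)}|=|e^{i\omega}-e^{i\beta}|$, we obtain
\[
\big|1-p(e^{i\sigma(\beta-\omega)})\big|\le\eta\,\varrho(\omega,\beta,q,c).
\]
The sequence inside the modulus in \eqref{eq:pred} has Z-transform $\big(1-p(e^{i\sigma(\beta-\omega)})\big)Y(e^{i\omega})$. By Parseval's identity, the left side of \eqref{eq:pred} is at most $\eta^2r/(2\pi)=\e^2$. $\Box$

\medskip
{\em Proof of Theorem \ref{rec}.}
Given $M$ and $\e$, take $a_n,\dots,a_J$ from Lemma \ref{pred} with $n>M+s$. Fix $t$ with $|t|\le M$, and write $k=k(t)$ and $d=d(t)$. Let $\sigma=1$ if $t\ge0$, and $\sigma=-1$ otherwise. Then $\sigma d\ge0$ and $0\le\sigma k\le M$. For $n\le j\le J$, it follows that
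\[
-J\le\sigma(k-\sigma j)<-s,\qquad d(k-\sigma j)\le0 .
\]
Thus the points $u_j=m(k-\sigma j)$ satisfy $s<|u_j|\le mJ$. They are distinct, and they differ from $t$ because $\sigma u_j<0\le\sigma t$.

Let $x\in\PP_{m,\bar\beta}(q,c,r)$. By \eqref{eq:glue} and \eqref{eq:braid}, we have $y_d(k)=x(t)$ and $y_d(k-\sigma j)=y_0(k-\sigma j)=x(u_j)$. So \eqref{eq:pred}, applied to $y_d$, gives
\begin{equation}\label{eq:rec}
\Big|x(t)-\sum_{j=n}^Ja_je^{i\sigma\beta_dj}x(u_j)\Big|\le\e .
\end{equation}
The sum has the form \eqref{eq:est}: set $h_t(t-u_j)=a_j$ and $\psi_t(u_j)=e^{i\sigma\beta_dj}$, with $h_t=0$ and $\psi_t=1$ elsewhere. $\Box$

\medskip
{\em Proof of Corollary \ref{uniq}.}
Since $|e^{i\omega}-e^{i\beta}|\le2$, we have $\X_\beta(q,c,r)\subset\X_\beta(q_0,c_0,r_0)$ whenever $q_0\le q$, $c_0\le2^{q_0-q}c$ and $r_0\ge r$. Hence both sequences lie in one class $\PP_{m,\bar\beta}(q_0,c_0,r_0)$ with $q_0>1$. They give the same sum in \eqref{eq:rec}, so their values at any $t$ differ by at most $2\e$, for every $\e>0$. $\Box$

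\medskip
{\em Proof of Theorem \ref{dense}.}
Given $x\in\ell_2$, let $y_d(k)=x(mk-d)$ if $dk>0$, and $y_d(k)=x(mk)$ otherwise. These sequences lie in $\ell_2$ and satisfy \eqref{eq:glue} and \eqref{eq:braid}. Let $\delta>0$ be so small that the sets
\[
I_d=\{\omega\in(-\pi,\pi]:\ |e^{i\omega}-e^{i\beta_d}|<\delta\},\qquad |d|<m,
\]
are disjoint. With $Y_d=\Z y_d$, put $g=\Z^{-1}\big(\sum_d\Ind_{I_d}Y_d\big)$.

We subtract the same sequence $g$ from every branch, which preserves \eqref{eq:glue}. The transform of $y_d-g$ vanishes on $I_d$, and $\varrho(\cdot,\beta_d,q,c)$ is bounded outside $I_d$. Hence, for large $r$, we have $y_d-g\in\X_{\beta_d}(q,c,r)$ for all $d$. The sequence $x_\delta(t)=x(t)-g(k(t))$ has these branches. Since $k(t)$ takes each value at most $m$ times,
\[
\|x-x_\delta\|_{\ell_2}^2\le m\|g\|_{\ell_2}^2=\frac m{2\pi}\sum_{|d|<m}\int_{I_d}|Y_d(e^{i\omega})|^2d\omega .
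\]
Thus $x_\delta\in\PP_{m,\bar\beta}(q,c,r)$ with $r$ depending on $\delta$, and $x_\delta\to x$ in $\ell_2$ as $\delta\to0$. $\Box$

\medskip
{\em Proof of Theorem \ref{rob}.}
Use the estimate from \eqref{eq:rec} with $s=M$ and accuracy $\e/2$. It involves only points with $M<|u_j|\le mJ$, so truncation has no effect for $N\ge N_0=mJ$. The noise adds at most $\rho\big(1+\sum_{j=n}^J|a_j|\big)$ to the error, and we choose $\rho$ to make this equal to $\e/2$. $\Box$

\subsubsection*{On the assumptions}

The following remarks are not needed for the proofs above.

\begin{remark}\label{remq}{\rm
Lemma \ref{pred}, and with it Theorems \ref{rec} and \ref{rob}, also holds for $q=1$. Indeed, for $z\in\T\setminus\{1\}$,
\[
\sum_{l=1}^K\frac{F_l(z)}{l}\le\int_0^\infty\min\Big(1,\frac{4}{v^2|1-z|^2}\Big)dv=\frac4{|1-z|}.
\]
Let $b=c/(4n)$, and replace $\gamma Q_K$, $\gamma F_K$ and $\gamma$ by $b\sum_{l\le K}Q_l/l$, $b\sum_{l\le K}F_l/l$ and $b\sum_{l\le K}1/l$, respectively. The last quantity tends to infinity, so \eqref{eq:key} again gives \eqref{eq:weight} for large $K$.

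For $0<q<1$ and $m\ge2$, recovery is impossible. The function
\[
\Phi(z)=z\exp\Big(-\frac{c\,(1-z)^{-q}}{\cos(\pi q/2)}\Big)
\]
is analytic in the unit disc. It satisfies $|\Phi(z)|\le\exp(-c/|1-z|^q)$ there, because $|\arg(1-z)|<\pi/2$, and so it extends continuously to $\T$. Take $Y_1(e^{i\omega})=\sqrt{r/(2\pi)}\,\Phi(e^{i(\beta_1-\omega)})$, and $y_d=0$ for $d\ne1$. Then $y_1\in\X_{\beta_1}(q,c,r)$ is nonzero and vanishes for $k\le0$. These branches define a nonzero member of $\PP_{m,\bar\beta}(q,c,r)$ that vanishes on $m\ZZ$. The same $y_1$ shows that the prediction lemmas of \cite{D18}, stated there for $q>0$, need $q\ge1$. The main theorems of \cite{D18} use only $q>1$.
}\end{remark}

\begin{remark}\label{rembeta}{\rm
For $m\ge2$, Corollary \ref{uniq} fails if the two sequences may have different $\bar\beta$. With the disjoint sets $I_d$ as above, let
\[
Y_1(e^{i\omega})=e^{-i\omega}\big(1-\Ind_{I_1}(\omega)\big),\qquad Y_d(e^{i\omega})=-e^{-i\omega}\Ind_{I_1}(\omega)\quad\text{for } d\ne1.
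\]
Each $Y_d$ vanishes on $I_d$, and $y_1-y_0$ is the unit impulse at $k=1$. So these branches define some $x\in\PP_{m,\bar\beta}$. Now replace $y_1$ by $y_0$, and $\beta_1$ by a point of $I_0\setminus\{\beta_0\}$. This gives $\bar\beta'\in\B$ and $x'\in\PP_{m,\bar\beta'}$. The sequences $x$ and $x'$ differ exactly at the point $t=m-1$, which is not in $m\ZZ$.
}\end{remark}

\begin{thebibliography}{9}

\bibitem{BKS}
Borichev, A., Kononova, A., and Sodin, M. (2019). Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes. arXiv:1902.00874.

\bibitem{D12}
Dokuchaev, N. (2012). Predictors for discrete time processes with energy decay on higher frequencies. {\em IEEE Transactions on Signal Processing} {\bf 60}, No. 11, 6027--6030.

\bibitem{D16}
Dokuchaev, N. (2016). On sampling theorem with sparse decimated samples: exploring branching spectrum degeneracy. arXiv:1605.00414 (revision of October 2017).

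\bibitem{D18x}
Dokuchaev, N. (2018). Predictability of sequences and subsequences with spectrum degeneracy at periodically located points. arXiv:1803.02233.

\bibitem{D18}
Dokuchaev, N. (2018). On recovery of sequences from subsequences: the case of non-periodic spectrum gaps. arXiv:1803.07073.

\bibitem{D19}
Dokuchaev, N. (2019). On recoverability of discrete time signals from sparse observations. arXiv:1905.02905.

\bibitem{HL}
Helson, H., and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. {\em Acta Mathematica} {\bf 99}, 165--202.

\bibitem{H}
Hoffman, K. (1962). {\em Banach Spaces of Analytic Functions}. Prentice-Hall, Englewood Cliffs, NJ.

\end{thebibliography}
\end{document}
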